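# Asymptotically Tight Safety and Reachability Guarantees for Small-Noise LQG Tracking under Unknown False Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear quadratic Gaussian (LQG) tracking with chance constraints on safety and reachability, when an adversary corrupts an unknown member of a given family of sensor sets. We relate this problem to a deterministic game with bounded noise energy. For small noise amplitude $\sigma$ and failure probabilities no smaller than $e^{-O(1/\sigma^2)}$, winning the game is necessary and sufficient for feasibility, up to a change of order $\sqrt{\sigma\ln(1/\sigma)}$ in the constraint sets and noise budgets. This requires no observability, convexity, or barrier certificate. It also holds for Lipschitz nonlinear plants with additive noise and bounded actuation. For linear plants, the game bounds the limiting optimal cost from both sides, and the bounds agree for strictly feasible convex problems. We compute the exact exponent of the optimal failure probability for right-invertible plants under a clearance condition and for scalar plants with saturated input.

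## I. Introduction

Many controlled systems must avoid an unsafe region and arrive in a goal region by a deadline. False data injection (FDI) threatens both requirements, because a controller that trusts a corrupted sensor may itself steer the plant into danger. With Gaussian noise, some risk of failure usually remains. The designer then needs to know how small the risk can be made, and at what cost in attack-free performance.

Li, Niu, and Clark [1] posed this question as a chance-constrained LQG problem with a finite family of attack patterns. Their main result, [1, Theorem 2], is a sufficient condition for feasibility. It assumes observability after any two patterns are deleted, a barrier certificate for each pattern, and suitable radii, which are sought by a heuristic. Its bound on the risk contains terms proportional to the filter error variances. Later work extends the filter-bank approach to nonlinear plants using control barrier functions [2], [3]. Conditions for safety without noise or with bounded noise appear in [4], [5].

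Fundamental limits are better understood for estimation [6]–[8]. Optimal error exponents under attack are known for a static state [9] and for binary testing, where the tradeoff with attack-free performance is also known [10]. Without attacks, small-noise control has long been related to deterministic games, for exit problems with full observation [11], [12] and for risk-sensitive control with partial observation [13]. To our knowledge, no earlier result determines the best achievable safety and reachability guarantees in the problem of [1].

We make three contributions.

1. We replace the sufficient condition of [1] by one that is also necessary for small noise, up to a vanishing margin (Theorem 1). Its failure bound is exponentially small in $1/\sigma^2$. The converse covers nonlinear and randomized policies with arbitrary memory.
2. For linear plants, we give corresponding two-sided results for the optimal tracking cost and for its excess over the unconstrained LQG cost (Theorem 2).
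3. We evaluate the optimal exponent for two classes of linear plants (Theorems 3 and 4), one of which contains the case study of [1].

The upper bound on the risk in Proposition 1 holds at every noise level. The optimality statements need small noise, and we do not claim that the general game can be solved efficiently.

We use purified outputs [14], set-membership filtering under an energy constraint [15], and the polygonal approximation and change of measure familiar from large deviations. A recent change-of-measure bound for safe adaptive control is [16]. Our converse fixes one noise sample that serves finitely many scenarios, an idea analogous to Adleman's derandomization [17].

Section II gives the model. Section III constructs the policy and proves the general results. Section IV treats the special cases, and Section V contains the case study. Section VI concludes.

## II. System Model and Problem Statement

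### A. System and Adversary Models

On $[0,T]$ we consider

$$dx=(Ax+Bu)\,dt+\sigma N\,dW,\qquad dY=(Cx+a)\,dt+\sigma\,dV,\qquad x(0)=x_0.\tag{1}$$

Here $W$ is a standard Brownian motion in $\mathbb R^n$, and $V$ is an independent Brownian motion in $\mathbb R^p$ with covariance $\Sigma_v\succ0$. We put $\Sigma_w=NN^T$. Inputs take values in a nonempty Borel set $\mathcal U\subseteq\mathbb R^m$. The model of [1] has $\mathcal U=\mathbb R^m$.

The attack patterns are distinct sets $\mathcal A_1,\dots,\mathcal A_q\subseteq\{1,\dots,p\}$. The adversary chooses an index $i$, unknown to the controller, and an integrable signal $a$ supported on $\mathcal A_i$. It knows the policy and the history of $(x,u,Y)$. We write $\mathcal H_i$ for the complement of $\mathcal A_i$, and use the index $0$ for the empty pattern.

We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $\int y$ for the path $t\mapsto\int_0^ty$. Let

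$$\Gamma(u)(t)=e^{At}x_0+\int_0^te^{A(t-s)}Bu(s)\,ds .$$

The controller knows its own input, so it can use $Z=Y-\int C\Gamma(u)$ in place of $Y$. Then

$$d\xi=f(\xi,u)\,dt+\sigma N\,dW,\qquad dZ=(g(\xi)+a)\,dt+\sigma\,dV,\qquad x=\xi+\Gamma(u),\tag{2}$$

with $f(\xi,u)=A\xi$, $g(\xi)=C\xi$, and initial value $\xi_0=0$. We call this the *linear case*.

We also allow the *nonlinear case* of (2), where $\Gamma=0$ and $\xi_0=x_0$. There we assume that $g$ is Lipschitz, that $f$ is Borel and Lipschitz in $\xi$ uniformly over $u\in\mathcal U$, and that $f(0,\cdot)$ is bounded on $\mathcal U$.

A map between signals is *nonanticipative* if arguments that agree on $[0,t]$ have images that agree almost everywhere on $[0,t]$. A *policy* $\mu$ is a Borel nonanticipative map from continuous paths $Z$ to inputs in $L^2([0,T];\mathcal U)$. It may also use an independent random seed. We require the closed loop to have a solution, possibly weak, under the attacks (7) below. This is automatic in the linear case.

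### B. Problem Formulation

Let the unsafe set $U$ and the goal set $G$ each be open or closed. Define the sets of continuous paths

$$\mathcal S_s=\{x:x(t)\notin U\ \ \forall t\in[0,T]\},\qquad \mathcal S_r=\{x:x(T)\in G\}.$$

For a continuous reference $r$ and weights $Q,F\succeq0$ and $R\succ0$, let

$$J(x,u)=|x(T)-r(T)|_F^2+\int_0^T\big(|x-r|_Q^2+|u|_R^2\big)\,dt .$$

The problem of [1] is

$$J_\sigma=\inf_\mu\ \mathbf E_0J(x,u)\quad\text{s.t.}\quad\sup_{\text{attacks}}\Pr(x\notin\mathcal S_k)\le\epsilon_k,\quad k\in\{s,r\},\tag{3}$$

where $\mathbf E_0$ is the expectation without attack. We describe the tolerances by *budgets* $\beta_k\in(0,\bar\beta]$ through

$$\epsilon_k=e^{-\beta_k^2/2\sigma^2}.$$

The bound $\bar\beta$ is arbitrary but fixed.

Below, $\kappa$ denotes a constant that may change between occurrences, and $h_0,\sigma_0$ are small positive thresholds. Through Theorem 1, they depend only on $T,\bar\beta,N,\Sigma_v,\xi_0$ and the Lipschitz and growth constants of $f$ and $g$. They do not depend on $U$, $G$, or the attack patterns.

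## III. Control Strategy for Multiple-Adversary Scenario

We first define a deterministic game and convert its strategies into policies. We then convert feasible policies back into strategies.

### A. The Noise-Budget Game

For $e\in\mathbb R^p$ and $\mathcal H=\mathcal H_i$, define

$$|e|_i^2=e_{\mathcal H}^T\big((\Sigma_v)_{\mathcal H\mathcal H}\big)^{-1}e_{\mathcal H},\qquad P_ie=(\Sigma_v)_{\cdot\,\mathcal H}\big((\Sigma_v)_{\mathcal H\mathcal H}\big)^{-1}e_{\mathcal H}.$$

Among vectors that agree with $e$ on $\mathcal H_i$, the vector $P_ie$ minimizes $|\cdot|_0$, and $|P_ie|_0=|e|_i$. Let $\|\cdot\|_i$ be the corresponding $L^2$ seminorm.

For $w\in L^2$, let $\xi^{u,w}$ solve $\dot\xi=f(\xi,u)+Nw$ from $\xi_0$, and put $x^{u,w}=\xi^{u,w}+\Gamma(u)$. We say that $(i,w)$ *explains* the data $y\in L^2$ with size

$$\rho_i(u,w,y)=\big(\|w\|^2+\|y-g(\xi^{u,w})\|_i^2\big)^{1/2}.$$

In the linear case, $\xi^{u,w}=\xi^w$ and $\rho_i=\rho_i(w,y)$ do not depend on $u$, and $\rho_i$ is a seminorm.

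For $\delta\ge0$, let $\mathcal S^{\delta}$ consist of the paths whose closed $\delta$-ball in $\|\cdot\|_\infty$ lies in $\mathcal S$. Let $\mathcal S^{-\delta}$ consist of those whose closed $\delta$-ball meets $\mathcal S$.

**Definition 1.** A *strategy* is a nonanticipative map $\alpha$ from data $y\in L^2$ to inputs. For $\delta\in\mathbb R$, it is *$\delta$-winning* if, for all $y$, $w$, $1\le i\le q$, and $k\in\{s,r\}$,

$$\rho_i(\alpha(y),w,y)\le\beta_k+\delta\quad\Longrightarrow\quad x^{\alpha(y),w}\in\mathcal S_k^{\delta}.$$

Positive $\delta$ tightens the game and negative $\delta$ relaxes it. No regularity of $\alpha$ is required.

The linear game has a finite-dimensional description. By [15], the states at time $t$ that are compatible with pattern $i$ and budget $\beta$ form an ellipsoid. Its center and shape come from the Kalman filter on $\mathcal H_i$, and its squared radius is $\beta^2$ minus that filter's accumulated residual energy. The controller must keep every nonempty ellipsoid outside $U$ and bring it into $G$. This involves $q$ filters and $q$ scalars, with no filters for pairs of patterns.

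### B. Control Policy Construction

White noise has infinite energy, so a strategy cannot be applied directly to the measurements. We first sample and quantize them.

Divide $[0,T]$ into $K$ cells of length $h=T/K$. For a path $Z$, let $DZ$ equal $0$ on the first cell and $(Z(lh)-Z((l-1)h))/h$ on $[lh,(l+1)h)$ for $l\ge1$. Let $\mathcal QZ$ be obtained by rounding each coordinate of $DZ$ to a nearest point of

$$\mathbb G=\sqrt h\,\mathbb Z\cap[-1/h,1/h],$$

with a fixed rule for ties. Coordinates are treated separately, so a corrupted reading does not alter the quantization of an honest one.

**Algorithm 1** (policy $u=\alpha(\mathcal QZ)$). At the start of each cell:

1. Compute the value of $\mathcal QZ$ on that cell from the last two samples.
2. Extend the known part of $\mathcal QZ$ by zero to a signal $y$.
3. Apply $\alpha(y)$ on the cell.

This policy is nonanticipative and uses finitely many input signals.

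**Lemma 1.** Fix $M>0$, on which $\kappa$ and $h_0$ may also depend. Let $h\le h_0$, let $u$ be any input, and let $\omega,\nu$ be continuous paths starting at $0$. Suppose that $\xi=\xi_0+\int f(\xi,u)+N\omega$ and that $Z$ agrees with $\int g(\xi)+\nu$ on $\mathcal H_i$. If

$$\|w\|\le M,\qquad\|D\nu\|_i\le M,\qquad\|{\textstyle\int} w-\omega\|_\infty\le M\sqrt h,$$

then

$$\|\xi-\xi^{u,w}\|_\infty\le\kappa\sqrt h,\qquad\rho_i(u,w,\mathcal QZ)\le\big(\|w\|^2+\|D\nu\|_i^2\big)^{1/2}+\kappa\sqrt h.\tag{4}$$

If also $i=0$ and $\nu$ oscillates by at most $M\sqrt h$ on each cell, then

$$\|Z-{\textstyle\int}\mathcal QZ\|_\infty\le\kappa\sqrt h.\tag{5}$$

*Proof.* Gronwall's inequality gives the first bound in (4). Together with Cauchy–Schwarz, it also shows that $\xi^{u,w}$ is bounded and $\frac12$-Hölder, uniformly in $u$. Hence $D\int g(\xi)$ differs from $g(\xi^{u,w})$ by at most $\kappa$ on the first cell and by at most $\kappa\sqrt h$ elsewhere. The difference has $L^2$ norm at most $\kappa\sqrt h$.

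The honest coordinates of $DZ$ are bounded by $\kappa/\sqrt h$. For small $h$ they lie within the range of $\mathbb G$, so rounding changes each by at most $\sqrt h$. The triangle inequality gives the second bound in (4).

For (5), note that $\int DZ$ is the polygonal interpolant of $Z$ delayed by $h$. The path $Z$ oscillates by at most $\kappa\sqrt h$ on each cell, and the integrated rounding error is at most $\kappa\sqrt h$. ∎

### C. Safety and Reachability Verification

Put $d=(n+p)K$, and let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$.

**Proposition 1.** Let $\alpha$ be $\delta$-winning with $0<\delta\le1$, and let $\kappa\sqrt h\le\delta$ for a sufficiently large $\kappa$. For every $\sigma>0$ and every attack, Algorithm 1 satisfies

$$\Pr(x\notin\mathcal S_k)\le\Pr\big(\sigma\chi_d>\beta_k+\delta/2\big)+2d\,e^{-(\bar\beta+1)^2/2\sigma^2}.\tag{6}$$

This holds even if the adversary knows the future noise.

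*Proof.* Let $\mathcal A_i$ be the attacked pattern. Put $\omega=\sigma W$ and $\nu=\sigma V$, and let $w$ be the derivative of the polygonal interpolant of $\omega$. Then $(\|w\|^2+\|D\nu\|_i^2)/\sigma^2$ is chi-squared with at most $d$ degrees of freedom.

Let $s^2=\max\{1,\max_j(\Sigma_v)_{jj}\}$. Consider the event on which both of the following hold:

- $(\|w\|^2+\|D\nu\|_i^2)^{1/2}\le\beta_k+\delta/2$.
- On every cell, each coordinate of $\omega$ and $\nu$ stays within $s(\bar\beta+1)\sqrt h$ of its value at the start of the cell.

By the Brownian maximal inequality and a union bound, the complement has probability at most the right side of (6).

On this event, Lemma 1 gives $\rho_i(u,w,\mathcal QZ)\le\beta_k+\delta$ and $\|x-x^{u,w}\|_\infty\le\delta$. Since $u=\alpha(\mathcal QZ)$, we have $x^{u,w}\in\mathcal S_k^\delta$, and therefore $x\in\mathcal S_k$. The event does not involve $a$. ∎

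For fixed $\delta$ and $h$, the bound (6) is at most $e^{-(\beta_k+\delta/4)^2/2\sigma^2}$ once $\sigma$ is small.

### D. Necessity of the Game Condition

Let $\mu$ be any policy, and let $(\tilde W,\tilde V)$ have the law of $(W,V)$. For deterministic $y,w\in L^2$, define a simulated run by

$$\tilde Z={\textstyle\int} y+\sigma\tilde V,\qquad\tilde u=\mu(\tilde Z),\qquad\tilde\xi=\xi_0+{\textstyle\int} f(\tilde\xi,\tilde u)+N\big({\textstyle\int} w+\sigma\tilde W\big).$$

Its size under pattern $i$ is $\tilde\rho_i=(\|w\|^2+\|y-g(\tilde\xi)\|_i^2)^{1/2}$.

**Lemma 2.** Let $\mathcal F$ be a Borel set of triples $(\xi,u,Z)$. Suppose that under $\mu$ it has probability at most $e^{-\beta^2/2\sigma^2}$ for every attack on $\mathcal A_i$. Then, for $\eta>0$,

$$\Pr\big(\tilde\rho_i<\beta-\eta,\ (\tilde\xi,\tilde u,\tilde Z)\in\mathcal F\big)\le e^{-\eta^2/2\sigma^2}.$$

*Proof.* Put $b=\beta-\eta$. We may assume $\|w\|<b$, since otherwise the event is empty. Run the actual system under the attack

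$$a=(I-P_i)\big(y-g(\xi)\big),\tag{7}$$

which vanishes on $\mathcal H_i$. With $v=P_i(y-g(\xi))$, we have $dZ=(y-v)\,dt+\sigma\,dV$ and $|v|_0=|y-g(\xi)|_i$.

Let $\tau$ be the first time at which $\|w\|^2+\int_0^t|v|_0^2$ reaches $b^2$, and let $\tau=T$ if there is none. By Girsanov's theorem [18], there is a probability measure $\tilde P$ under which

$$\tilde W=W-\sigma^{-1}{\textstyle\int} w,\qquad\tilde V=V-\sigma^{-1}{\textstyle\int} v\,\mathbf 1_{[0,\tau]}$$

have the original law of $(W,V)$ and are independent of the seed. Its density $L$ is the stochastic exponential of a martingale with quadratic variation at most $b^2/\sigma^2$. Hence

$$\mathbf EL^\theta\le e^{\theta(\theta-1)b^2/2\sigma^2},\qquad\theta>1 .$$

Build the simulated run from these $\tilde W,\tilde V$. On $[0,\tau]$ we have $Z=\tilde Z$, so $u=\tilde u$ and $\xi=\tilde\xi$ there. Thus $\tilde\rho_i<b$ forces $\tau=T$, and the event in the lemma is contained in $\{(\xi,u,Z)\in\mathcal F\}$. Hölder's inequality with $\theta=\beta/b$ bounds its $\tilde P$-probability by

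$$\exp\left(\frac{(\theta-1)b^2-(1-1/\theta)\beta^2}{2\sigma^2}\right)=e^{-\eta^2/2\sigma^2}.\qquad∎$$

The next result uses one noise sample for all data. This preserves nonanticipativity and needs no continuity of the policy.

**Proposition 2.** Let $\mu$ be feasible for (3), and let $\sigma\ln(1/\sigma)\le h\le h_0$. The random strategy

$$\alpha(y)=\mu\big({\textstyle\int}y'+\sigma\tilde V\big),\qquad y'=\mathcal Q{\textstyle\int} y,\tag{8}$$

is $(-\kappa\sqrt h)$-winning outside an event whose probability tends to $0$ as $\sigma\to0$. The convergence is uniform in $h$, $\mu$, the budgets, the patterns, $U$, and $G$.

*Proof.* A *scenario* is a tuple $(k,i,y',w')$ in which $y'$ and $w'$ are constant on cells and have coordinates in $\mathbb G$. Since $q\le2^p$, there are at most $\exp(\kappa h^{-1}\ln(1/h))$ scenarios.

Call a scenario *bad* if its simulated run has $\tilde\rho_i<\beta_k-\sqrt h$ and $\tilde\xi+\Gamma(\tilde u)\notin\mathcal S_k$. By Lemma 2, this has probability at most $e^{-h/2\sigma^2}$. For small $\sigma$,

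$$h/\sigma^2\ge h^{-1}\ln^2(1/\sigma),\qquad\ln(1/h)\le\ln(1/\sigma).$$

So with probability tending to one, no scenario is bad and $\sigma\|(\tilde W,\tilde V)\|_\infty\le\sqrt h$. Fix such a realization, including the seed. Then (8) is a nonanticipative deterministic map.

Let $u=\alpha(y)$, and suppose that $\rho_i(u,w,y)\le\beta_k-\delta$ with $\delta>0$. Obtain $w'$ by averaging $w$ on each cell and rounding to $\mathbb G^n$. Then

$$\|w'\|\le\|w\|+\kappa\sqrt h,\qquad\|{\textstyle\int} w'-{\textstyle\int} w\|_\infty\le\kappa\sqrt h .$$

Apply Lemma 1 to $w'$, with $Z=\int y$, $\omega=\int w$, and $\nu=\int(y-g(\xi^{u,w}))$. Jensen's inequality gives $\|D\nu\|_i\le\|y-g(\xi^{u,w})\|_i$. Therefore

$$\|\xi^{u,w}-\xi^{u,w'}\|_\infty\le\kappa\sqrt h,\qquad\rho_i(u,w',y')\le\beta_k-\delta+\kappa\sqrt h .$$

The simulated run of $(k,i,y',w')$ has input $\tilde u=u$. By Gronwall's inequality, $\|\tilde\xi-\xi^{u,w'}\|_\infty\le\kappa\sqrt h$, so $\tilde\rho_i\le\beta_k-\delta+\kappa\sqrt h$.

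Take $\delta$ to be a sufficiently large multiple of $\sqrt h$. The scenario is not bad, so $\tilde\xi+\Gamma(u)\in\mathcal S_k$. This path is within $\delta$ of $x^{u,w}$, and hence $x^{u,w}\in\mathcal S_k^{-\delta}$. ∎

### E. Safety and Reachability Guarantees

**Theorem 1.** Consider the linear or the nonlinear case, and fix $\bar\beta$. There are $\kappa_1,\sigma_0>0$, independent of $U$, $G$, and the attack patterns, such that the following holds for all $\sigma\le\sigma_0$ and $\beta_s,\beta_r\le\bar\beta$, with

$$\delta_\sigma=\kappa_1\sqrt{\sigma\ln(1/\sigma)}.$$

**(a)** If a $\delta_\sigma$-winning strategy exists, then Algorithm 1, with a suitable $h$, satisfies both constraints of (3).

**(b)** If any policy satisfies both constraints of (3), then a $(-\delta_\sigma)$-winning strategy exists.

*Proof.* Choose $K$ so that $\sigma\ln(1/\sigma)\le h\le2\sigma\ln(1/\sigma)$. Part (b) follows from Proposition 2.

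For (a), take $\kappa_1$ large enough that Proposition 1 applies and $\sigma(\sqrt d+2)\le\delta_\sigma/2$. The Gaussian concentration bound $\Pr(\chi_d>\sqrt d+t)\le e^{-t^2/2}$ shows that the first term of (6) is at most $e^{-2}\epsilon_k$. The second is at most $2d\,e^{-1/2\sigma^2}\epsilon_k$. Since $d\le\kappa/\sigma$, this is at most $\epsilon_k/2$ for small $\sigma$. ∎

In particular, suppose that some policy, such as that of [1], is feasible. Then Algorithm 1 can meet the specifications $\mathcal S_k^{-2\delta_\sigma}$ with budgets $\beta_k-2\delta_\sigma$, when these are positive. Up to this margin, secret randomization does not help the controller. Likewise, an adversary who knows the future noise is no stronger than one restricted to the attacks (7).

We next identify the optimal exponent. Call the problem *convex* if the plant is linear and $\mathcal U$, $\mathbb R^n\setminus U$, and $G$ are convex.

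**Lemma 3.** In a convex problem, let $\theta\in(0,1)$ and $\lambda_1,\lambda_2\ge0$ satisfy $\theta\lambda_1+(1-\theta)\lambda_2=1$. Define

$$\alpha(y)=\theta\alpha_1(\lambda_1y)+(1-\theta)\alpha_2(\lambda_2y).$$

Let $x_j$ be the trajectory of $\alpha_j$ for $(\lambda_jw,\lambda_jy)$. Suppose that $x_1\in\mathcal S_k^{-\delta_1}$ and $x_2\in\mathcal S_k^{\delta_2}$, where $\delta_1\ge0$ and $\delta'=(1-\theta)\delta_2-\theta\delta_1>0$. Then $x^{\alpha(y),w}\in\mathcal S_k^{\delta'}$.

*Proof.* Since $\Gamma$ is affine, $x^{\alpha(y),w}=\theta x_1+(1-\theta)x_2$. Write $x_1=z+e$ with $z\in\mathcal S_k$ and $\|e\|_\infty\le\delta_1$. For $\|e'\|_\infty\le\delta'$,

$$x^{\alpha(y),w}+e'=\theta z+(1-\theta)\Big(x_2+\frac{\theta e+e'}{1-\theta}\Big)\in\mathcal S_k.\qquad∎$$

Let $\epsilon^*(\sigma)$ be the infimum of the $\epsilon$ for which (3) is feasible with $\epsilon_s=\epsilon_r=\epsilon$. Consider the game with $\beta_s=\beta_r=\beta$. Call $\beta^*\in[0,\infty]$ *critical* if both of the following hold:

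- For each $\beta<\beta^*$, some $\delta>0$ admits a $\delta$-winning strategy.
- For each $\beta>\beta^*$, some $\delta<0$ admits none.

**Corollary 1.** If $\beta^*$ is critical, then

$$\lim_{\sigma\to0}\sigma^2\ln\frac1{\epsilon^*(\sigma)}=\frac{(\beta^*)^2}{2}.\tag{9}$$

A critical budget exists if the problem is convex and some input $u_2$ has $\Gamma(u_2)\in\mathcal S_s^{\delta_2}\cap\mathcal S_r^{\delta_2}$ with $\delta_2>0$. In that case, if $\beta^*<\infty$, the error in (9) is $O(\sqrt{\sigma\ln(1/\sigma)})$.

*Proof.* The limit follows from Theorem 1. In the convex case, apply Lemma 3 with $\alpha_2\equiv u_2$, $\lambda_2=0$, and $1-\theta=(\delta+\delta')/\delta_2$, for small $\delta\ge0$ and $\delta'>0$. It turns a $(-\delta)$-winning strategy at budget $\beta$ into a $\delta'$-winning strategy at budget

$$\theta(\beta-\delta)-\delta'=\beta-O(\delta+\delta').$$

Hence the supremum of the budgets that can be won with a positive margin is critical. For the rate, use Theorem 1 with $\bar\beta=\beta^*+1$. Combine part (a) with $(\delta,\delta')=(0,\delta_\sigma)$, and part (b) with $\delta=\delta'=\delta_\sigma$. ∎

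### F. Tracking Cost without Attack

We now take the linear case and keep the budgets fixed as $\sigma\to0$. Constants may depend on all the problem data. Define the nondecreasing function

$$\mathcal J(\delta)=\inf\big\{J(\Gamma(\alpha(0)),\alpha(0)):\alpha\text{ is }\delta\text{-winning}\big\},\qquad\inf\emptyset=\infty .$$

When $\mathcal U=\mathbb R^m$, let $\mu_0$ be the unconstrained LQG policy using all sensors, and let $J^0_\sigma$ be its cost. Fix a third budget $\beta_0\in(0,\bar\beta]$ and put $\epsilon_0=e^{-\beta_0^2/2\sigma^2}$. Call $\alpha$ *$\delta$-faithful* if $\alpha(y)=\mu_0(\int y)$ whenever $\rho_0(w,y)\le\beta_0+\delta$ for some $w$.

**Theorem 2.** In the linear case the following hold.

**(a)** The optimal cost satisfies

$$\mathcal J(0-)\le\liminf_{\sigma\to0}J_\sigma\le\limsup_{\sigma\to0}J_\sigma\le\mathcal J(0+).$$

If the problem is convex and strictly feasible, meaning that $\mathcal J(\delta_2)<\infty$ for some $\delta_2>0$, then $J_\sigma\to\mathcal J(0)$.

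**(b)** Let $\mathcal U=\mathbb R^m$, and suppose that some strategy is $\delta$-winning and $\delta$-faithful with $\delta>0$. Then, for small $\sigma$, there is a feasible policy of cost at most $J_\sigma^0+\epsilon_0$. Without attack, it coincides with $\mu_0$ on the whole horizon with probability at least $1-\epsilon_0$.

**(c)** Conversely, let $\mathcal U=\mathbb R^m$, and suppose that $J_\sigma\le J^0_\sigma+\epsilon_0$ along a sequence $\sigma\to0$. Then, for every $\delta<0$, some strategy is $\delta$-winning and $\delta$-faithful.

*Proof.* (a) Fix a $\delta$-winning $\alpha$ with $0<\delta\le1$, and fix $h$ as in Proposition 1. Algorithm 1 is feasible for small $\sigma$. Without attack, $\Pr(\mathcal QZ=0)\to1$ and $\mathbf E_0\|\xi\|_\infty^2\to0$. The policy uses finitely many inputs, so its cost tends to $J(\Gamma(\alpha(0)),\alpha(0))$. This proves the upper bound.

For the lower bound, take feasible policies $\mu$ of cost at most $c<\infty$ along a sequence $\sigma\to0$, and let $c'>c$. Minkowski's inequality gives $\mathbf E_0J(\Gamma(u),u)\le(\sqrt c+\kappa\sigma)^2$. By Markov's inequality, $u=\mu(Z)$ satisfies $J(\Gamma(u),u)\le c'$ with probability bounded away from zero.

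The attack-free law of $Z/\sigma$ does not depend on $\sigma$. It is absolutely continuous with respect to the law of $V$, by the Cameron–Martin theorem conditional on $W$. So $u=\mu(\sigma\tilde V)$ also satisfies the cost bound with probability bounded away from zero. This input is $\alpha(0)$ in (8). Proposition 2 then gives $\mathcal J(-\kappa\sqrt h)\le c'$ for every small fixed $h$.

In the convex case, let $\alpha_2$ be $\delta_2$-winning, with noise-free cost $c_2$. Fix $\theta\in(0,1)$, and choose $0<\lambda_1<1<\lambda_2$ in Lemma 3 with $\lambda_2\beta_k<\beta_k+\delta_2$ for both $k$. For small $\delta>0$,

$$\lambda_1(\beta_k+\delta)\le\beta_k-\delta,\qquad\lambda_2(\beta_k+\delta)\le\beta_k+\delta_2,\qquad(1-\theta)\delta_2-\theta\delta\ge\delta .$$

Lemma 3 and convexity of $J$ give $\mathcal J(\delta)\le\theta\mathcal J(-\delta)+(1-\theta)c_2$. Letting $\delta\to0$ and then $\theta\to1$ yields $\mathcal J(0+)=\mathcal J(0-)$.

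(b) We use two properties of $\mu_0$. First, it is affine and Lipschitz from $\|\cdot\|_\infty$ to $L^2$. Indeed, the Kalman gain is continuously differentiable, so its integral against $dZ$ can be integrated by parts. Second, $\mu_0$ minimizes a quadratic functional over the linear space of square-integrable policies. The first variation vanishes there, and $R\succ0$, so

$$\kappa^{-1}\mathbf E_0\|u-\mu_0(Z)\|^2\le\mathbf E_0J-J^0_\sigma\le\kappa\,\mathbf E_0\|u-\mu_0(Z)\|^2.\tag{10}$$

Let $\mathcal T$ set a signal to zero once its accumulated $L^2$ norm reaches $\kappa_2\sqrt h$, where $\kappa_2$ is a large constant. Assume $\delta\le1$, fix a small $h$, and apply

$$u=\alpha(\mathcal QZ)+\mathcal T\big(\mu_0(Z)-\alpha(\mathcal QZ)\big).$$

The added term moves $x$ by $O(\sqrt h)$ and does not affect $\rho_i$. Thus the proof of Proposition 1 still gives (6).

Without attack, consider the event in that proof with $i=0$ and budget $\beta_0$. On it, faithfulness gives $\alpha(\mathcal QZ)=\mu_0(\int\mathcal QZ)$. By (5) the truncation is inactive, so $u=\mu_0(Z)$. The complement has probability at most $e^{-(\beta_0+\delta/4)^2/2\sigma^2}$ for small $\sigma$. Every moment of $\|u-\mu_0(Z)\|$ remains bounded as $\sigma\to0$. Hölder's inequality and (10) now bound the excess cost by $\epsilon_0$.

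(c) Fix a small $h$, and take feasible policies with excess cost at most $2\epsilon_0$. By (10) and Markov's inequality, the attack-free probability of

$$\mathcal F=\{\|u-\mu_0(Z)\|>\sqrt h\}$$

is at most $e^{-(\beta_0-\sqrt h)^2/2\sigma^2}$ for small $\sigma$. Apply Lemma 2 to $\mathcal F$ with $i=0$ and $\eta=\sqrt h$, and add these scenarios to the union bound in Proposition 2. That proof, together with (5) and $\sigma\|\tilde V\|_\infty\le\sqrt h$, gives a $(-\kappa\sqrt h)$-winning $\alpha$ such that

$$\rho_0(w,y)\le\beta_0-\kappa\sqrt h\quad\Longrightarrow\quad\|\alpha(y)-\mu_0({\textstyle\int} y)\|\le\kappa\sqrt h .$$

The strategy $\alpha(y)+\mathcal T(\mu_0(\int y)-\alpha(y))$ is then winning and faithful with margin $-O(\sqrt h)$. Since $h$ can be arbitrarily small, (c) follows. ∎

## IV. Exact Exponents in Special Scenarios

We now solve the game for two classes of linear plants. Let $\Phi_{ij}(t)$ be the Kalman error covariance for the sensors outside $\mathcal A_i\cup\mathcal A_j$, with $\sigma=1$ and $\Phi_{ij}(0)=0$. We allow $i=j$.

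First let $\mathcal U=\mathbb R^m$ and $G=\{x:Hx\in\mathcal G\}$, where $\mathcal G$ is bounded and convex with nonempty interior. We assume:

- **Right invertibility.** The rational matrix $H(sI-A)^{-1}B$ has full row rank.
- **Clearance.** There is a continuous path $\zeta$ with $\zeta(T)=0$ and $Hx_0\in\zeta(0)+\operatorname{int}\mathcal G$, such that $Hx\in\zeta(t)+\operatorname{int}\mathcal G$ implies $x\notin U$ for all $t$.

Clearance means that the goal set can be slid over the initial state without meeting an obstacle. The safe region need not be convex. Define

$$X(y)=\{H\xi^w(T):\rho_i(w,y)\le1\text{ for some }1\le i\le q\}.$$

For a goal with $M$ facets we use $M$ copies of the plant. Given a map $\iota:\{1,\dots,M\}\to\{1,\dots,q\}$ and positive weights $\theta_l$ summing to one, define $\Xi\succeq0$ by

$$\boldsymbol\xi^T\Xi\boldsymbol\xi=\min_{y\in\mathbb R^p}\sum_l\theta_l|y-C\xi_l|_{\iota(l)}^2,\qquad\boldsymbol\xi=(\xi_1,\dots,\xi_M).$$

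With $\mathbf A=I_M\otimes A$, let $\Pi_{\iota,\theta}$ solve

$$\dot\Pi=\mathbf A\Pi+\Pi\mathbf A^T+\operatorname{diag}(\Sigma_w/\theta_l)-\Pi\Xi\Pi,\qquad\Pi(0)=0 .$$

**Theorem 3.** Under these assumptions, (9) holds with

$$\beta^*=\sup\{\beta:\text{every set }\beta X(y)\text{ lies in a translate of }\mathcal G\}.\tag{11}$$

If $\mathcal G$ is a coordinate box with half-widths $\Delta_l$, then

$$(\beta^*)^{-2}=\max_{i,j,l}\frac{(H\Phi_{ij}(T)H^T)_{ll}}{\Delta_l^2}.\tag{12}$$

If $\mathcal G$ is a translate of $\{z:c_l^Tz\le1,\ l=1,\dots,M\}$, then

$$(\beta^*)^{-2}=\max_{\lambda\in\Lambda}\ \max_\iota\ \inf_\theta\ b_\lambda^T\Pi_{\iota,\theta}(T)b_\lambda,\tag{13}$$

where $\Lambda=\{\lambda\ge0:\sum\lambda_l=1,\ \sum\lambda_lc_l=0\}$ and $b_\lambda=(\lambda_lH^Tc_l)_{l\le M}$.

In the second class, limited actuation also affects the exponent. Let $n=m=1$, $B=1$, $x_0=0$, and $\mathcal U=[-\bar u,\bar u]$. Let $U=\{|x|>\Delta\}$ with $\Delta>0$, and let $G=\mathbb R$. The sensors and patterns are arbitrary. For $t\le t'$, define

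$$\Delta_{t,t'}=\Delta+\bar u\int_t^{t'}e^{A(t'-s)}ds,\qquad v_{ij}(t,t')=e^{2A(t'-t)}\Phi_{ij}(t)+\Sigma_w\int_t^{t'}e^{2A(t'-s)}ds .$$

**Theorem 4.** For this scalar problem, (9) holds with

$$(\beta^*)^{-2}=\max_{i,j}\ \max_{0\le t\le t'\le T}\ \frac{v_{ij}(t,t')}{\Delta_{t,t'}^2}.\tag{14}$$

Both theorems are proved in the Appendix.

## V. Case Study

We evaluate the exponent for the attacked example in [1, Section V]. It has $A=B=I_2$, $T=10$, and three groups of two sensors. Each group measures the full state, and any one group may be corrupted. We take $\Sigma_w=I$ and $\Sigma_v=I$. The simulations in [1] use covariance $0.1I$, whereas we study the limit $\sigma\to0$.

The obstacle and goal are discs of radius $0.2$. The initial state and the goal's center lie on opposite sides of the obstacle's center, at distance $0.5$ from it. Sliding the goal along a semicircle verifies clearance, so Theorem 3 applies with $H=I$.

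Let $\phi_k$ solve $\dot\phi_k=2\phi_k+1-k\phi_k^2$ with $\phi_k(0)=0$. Then

$$1/\phi_k(T)=\sqrt{1+k}\,\coth\big(T\sqrt{1+k}\big)-1 .$$

We claim that the largest circumradius of $X(y)$ is $\sqrt{\phi_1(T)}$. The squared circumradius of a bounded Euclidean set is the supremum of the variances of finitely supported distributions on it. Take explanations $(\iota(l),w_l)$ of size at most one, with states $\xi_l$ and weights $\theta_l$. Denote weighted means by a bar, and the data of group $j$ by $y_j$.

Any two explanations trust a common group, and the total weight trusting each group is at most one. Minimizing over each $y_j$ therefore gives

$$\sum_l\theta_l\sum_{j\ne\iota(l)}|y_j-\xi_l|^2\ge\frac12\sum_{l,l'}\theta_l\theta_{l'}|\xi_l-\xi_{l'}|^2=\sum_l\theta_l|\xi_l-\bar\xi|^2 .$$

By Lemma 4 in the Appendix,

$$\sum_l\theta_l|\xi_l(T)-\bar\xi(T)|^2\le\phi_1(T)\sum_l\theta_l\big(\|w_l-\bar w\|^2+\|\xi_l-\bar\xi\|^2\big)\le\phi_1(T).$$

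For equality, take $w$ extremal in Lemma 4 with $\Xi=I$, and set $(y_1,y_2,y_3)=(-\xi^w,\xi^w,0)$. Both $(1,w)$ and $(2,-w)$ explain these data with size one. This proves the claim.

The exponent is thus $0.02/\phi_1(10)$. When the pattern is known, or there is no attack, all explanations trust the same two or three groups. The same calculation gives $\phi_2$ or $\phi_3$, with equality at $y=0$.

| Setting | $\lim_{\sigma\to0}\sigma^2\ln(1/\epsilon^*)$ |
|---|---|
| No attack | $0.02/\phi_3(10)\approx0.02000$ |
| Corrupted group known | $0.02/\phi_2(10)\approx0.01464$ |
| Corrupted group unknown | $0.02/\phi_1(10)\approx0.00828$ |

With the group unknown, Algorithm 1 attains every exponent below the last entry, and no policy exceeds it.

## VI. Conclusion

For small noise, safety and reachability under an unknown FDI attack are equivalent, up to a vanishing margin, to winning a deterministic game with bounded noise energy. A sampled and quantized policy realizes this equivalence. For linear plants, the game also gives two-sided bounds on the attack-free cost, and we solved it for two classes of systems. We have not excluded a gap at zero margin for general nonconvex problems. Efficient solution of the general game and exact optimality at a fixed noise level remain open here.

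## VII. Appendix

The first lemma is the zero-data case of set-membership filtering [15]. We include a proof that allows singular covariances.

**Lemma 4.** Let $\dot\xi=A\xi+Nw$ with $\xi(0)=0$, and let $\Xi\succeq0$. Let $\dot\Pi=A\Pi+\Pi A^T+NN^T-\Pi\Xi\Pi$ with $\Pi(0)=0$. The maximum of $b^T\xi(t)$ subject to $\int_0^t(|w|^2+\xi^T\Xi\xi)\le1$ is $\sqrt{b^T\Pi(t)b}$.

*Proof.* Let $\dot\psi=-(A-\Pi\Xi)^T\psi$ with $\psi(t)=b$. Differentiating $\psi^T\xi$ and $\psi^T\Pi\psi$ gives

$$b^T\xi(t)=\int_0^t\psi^T(Nw+\Pi\Xi\xi),\qquad b^T\Pi(t)b=\int_0^t\psi^T(NN^T+\Pi\Xi\Pi)\psi .$$

Cauchy–Schwarz gives the upper bound. The choice $w=N^T\psi$ produces $\xi=\Pi\psi$ and, after scaling, attains it. ∎

**Lemma 5.** If $(i,w)$ and $(j,w')$ explain the same data on $[0,t]$ with sizes $\rho$ and $\rho'$, then

$$b^T(\xi^w-\xi^{w'})(t)\le(\rho+\rho')\sqrt{b^T\Phi_{ij}(t)b}.$$

Moreover, some data on $[0,t]$ are explained by both $(i,w)$ and $(j,-w)$ with sizes at most one, where $b^T\xi^w(t)=\sqrt{b^T\Phi_{ij}(t)b}$.

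*Proof.* Define $|\cdot|_{ij}$ and $P_{ij}$ for the pattern $\mathcal A_i\cup\mathcal A_j$. This seminorm is bounded by both $|\cdot|_i$ and $|\cdot|_j$. The triangle inequality gives

$$\int_0^t\big(|w-w'|^2+|C(\xi^w-\xi^{w'})|_{ij}^2\big)\le(\rho+\rho')^2,$$

and Lemma 4 proves the first claim.

For the second, take $w$ extremal in Lemma 4. The signal $e=(I-P_{ij})C\xi^w$ vanishes on $\mathcal H_i\cap\mathcal H_j$, so we may set $y=e$ on $\mathcal H_i$ and $y=-e$ on $\mathcal H_j$. The residual of each explanation then has seminorm at most $|P_{ij}C\xi^w|_0=|C\xi^w|_{ij}$. ∎

*Proof of Theorem 3.* We show that (11) is critical.

Suppose that a strategy is $(-\delta)$-winning at budget $\beta>\delta>0$. For fixed data its input is fixed. By homogeneity, a translate of each $(\beta-\delta)X(y)$ lies within distance $\delta\|H\|$ of $\mathcal G$. This neighborhood lies in a translate of $(1+\kappa\delta)\mathcal G$. Thus $\beta-\delta\le(1+\kappa\delta)\beta^*$, which fails for $\beta>\beta^*$ and small $\delta$.

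Now let $\beta<\beta'<\beta^*$. There is a compact convex set $\mathcal G'\subset\operatorname{int}\mathcal G$ that contains $Hx_0-\zeta(0)$ and a translate of each $\beta'X(y)$.

Let $X_t$ be the set of values $H\xi^w(t)$ over explanations of size at most $\beta'$ of the data on $[0,t]$. Delaying the data and disturbances by $T-t$, with zero padding, shows that $X_t\subseteq\beta'X(y')$ for some $y'$. At each grid time $t$, we can therefore use the past data to choose $z(t)$ with $X_t+z(t)\subseteq\mathcal G'$. Take $z(t)=0$ if $X_t$ is empty, and hold $z$ constant on each cell.

Let $\varphi$ be the probability density on $[0,\infty)$ with Laplace transform $(1+hs)^{-\ell}$. For a large fixed $\ell$, this transform times a rational right inverse of $H(sI-A)^{-1}B$ is proper. Put $e(t)=He^{At}x_0-\zeta(t)$. Passing $z-e$ through this proper filter gives a nonanticipative input for which

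$$Hx^{u,w}-\zeta=H\xi^w+e+\varphi*(z-e).$$

For $s<0$, set $z(s)=e(s)=e(0)$ and $\xi^w(s)=0$. Let $\underline s$ be the last grid time not exceeding $s$, with $\underline s=s$ for $s<0$. The paths $\xi^w$ with $\|w\|\le\beta'$ are bounded and equicontinuous. So, uniformly in $t$ and in the explanations of size at most $\beta'$,

$$Hx^{u,w}(t)-\zeta(t)=\int_{-\infty}^t\varphi(t-s)\big[z(s)+H\xi^w(\underline s)\big]ds+o(1)\qquad(h\to0).$$

The bracket lies in $\mathcal G'$, and by convexity so does the integral. Clearance shows that, for small $h$, this strategy is $\delta$-winning at budget $\beta$ for some $\delta>0$. Corollary 1 now gives (9).

A set lies in a translate of a closed coordinate box exactly when its coordinate widths are at most $2\Delta_l$. Lemma 5 then gives (12).

For (13), Farkas' lemma shows that a nonempty $\beta X(y)$ lies in a translate of the polytope exactly when

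$$\beta\sum_l\lambda_l\sup_{z\in X(y)}c_l^Tz\le1\qquad\text{for all }\lambda\in\Lambda .$$

Consequently,

$$\frac1{\beta^*}=\max_{\lambda,\iota}\ \sup_{y,w_1,\dots,w_M}\Big\{\sum_l\lambda_lc_l^TH\xi^{w_l}(T):\ \rho_{\iota(l)}(w_l,y)^2\le1\ \ \forall l\Big\}.$$

The inner problem is convex, has finite value, and is strictly feasible at zero. By Lagrange duality, its value is the minimum, over $\theta$ in the simplex, of the supremum under the single constraint $\sum_l\theta_l\rho_{\iota(l)}^2\le1$. Replacing $\theta_l$ by $(1-\eta)\theta_l+\eta/M$ increases that supremum by a factor of at most $(1-\eta)^{-1/2}$. Hence the infimum over positive weights is the same. Minimizing the constraint over $y$ pointwise in time, and applying Lemma 4 to the stacked system, gives (13). ∎

*Proof of Theorem 4.* Let $\beta^*$ be given by (14).

Suppose that a strategy is $(-\delta)$-winning at budget $\beta>\delta>0$, and fix $i,j,t,t'$. Use the extremal pair of Lemma 5 on $[0,t]$, and a disturbance proportional to $Ne^{A(t'-s)}$ on $[t,t']$. Splitting the budget optimally gives $w$ with

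$$\xi^w(t')=(\beta-\delta)\sqrt{v_{ij}(t,t')}.$$

After time $t$, continue the data by $C\xi^w$ for $(i,w)$ and by $-C\xi^w$ for $(j,-w)$. Both explanations have size at most $\beta-\delta$, and the two inputs agree on $[0,t]$. The states at $t'$ therefore differ by at least $2\xi^w(t')-2(\Delta_{t,t'}-\Delta)$. Both lie in $[-\Delta-\delta,\Delta+\delta]$, so

$$(\beta-\delta)\sqrt{v_{ij}(t,t')}\le\Delta_{t,t'}+\delta .$$

At a maximizer of (14), this fails for $\beta>\beta^*$ and small $\delta$.

Conversely, let $\beta<\beta^*$. Define

$$\mathcal E_t=\Big\{(i,w):\|w\|^2+\int_0^t|y-C\xi^w|_i^2\le\beta^2\Big\}.$$

This set decreases in $t$ and depends only on the data on $[0,t]$. Let $I_t$ be the intersection of the intervals

$$\{z\in\mathbb R:|\xi^w(t')+e^{At'}z|\le\Delta_{t,t'}\},\qquad(i,w)\in\mathcal E_t,\quad t'\in[t,T],$$

with $I_t=\mathbb R$ if $\mathcal E_t$ is empty.

Consider two of these intervals, indexed by $(i,w_1,t_1)$ and $(j,w_2,t_2)$. Apply Lemma 5 on $[0,t]$, and Cauchy–Schwarz to the remaining disturbances and to the split of each budget. The centers are then at distance at most

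$$\beta\sum_{l=1}^2e^{-At_l}\sqrt{v_{ij}(t,t_l)}\le\sum_{l=1}^2e^{-At_l}\Delta_{t,t_l}.$$

The right side is the sum of the half-lengths. These compact intervals thus intersect pairwise, so $I_t\ne\emptyset$. Also $0\in I_0$, since $|\xi^w(t')|\le\beta\sqrt{v_{ii}(0,t')}$.

If $z\in I_t$ and $s>t$, then $z$ is within $\bar u\int_t^se^{-A\tau}d\tau$ of every interval defining $I_s$. It is therefore within the same distance of their intersection $I_s$.

Put $z_0=0$, and let $z_l$ be the projection of $z_{l-1}$ onto $I_{lh}$. Use zero input on the first cell. For $l\ge1$, use the constant input on $[lh,(l+1)h)$ that satisfies

$$\int_{lh}^{(l+1)h}e^{-A\tau}u\,d\tau=e^{-|A|h}(z_l-z_{l-1}).$$

The distance bound above ensures $|u|\le\bar u$. On this cell, $\Gamma(u)(t)=e^{At}z_l+O(h)$. Every explanation of size at most $\beta$ belongs to $\mathcal E_{lh}$, and so

$$|x^{u,w}(t)|\le\Delta_{lh,t}+O(h)=\Delta+O(h).$$

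Thus $(-\delta)$-winning strategies exist for every $\delta>0$. The problem is convex and the zero input has a positive margin, so Corollary 1 provides a critical budget. The two bounds just proved show that it equals $\beta^*$. ∎
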